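# A Square Law for Provably Robust and Secure Steganography with a Model-Free Decoder

Claude

*Autonomous unpublished manuscript*

## Abstract

In the asymmetric resource scenario of Bai et al., a sender hides a message in generated text. The receiver must extract it after random substitutions, with neither the model nor the prefix. We determine how much can be hidden.

Let the text have $n$ symbols from an alphabet of size $q$ and empirical entropy $H$, where $\sqrt n\ll H\ll n$. Let each symbol be kept with probability $a$ and otherwise be resampled uniformly. The largest payload that a secure system can guarantee for all models is

$$(1+o(1))\,\frac{3}{\pi^2}\cdot\frac{q}{q-1}\cdot\frac{a^2}{1-a^2}\cdot\frac{H^2}{n}\quad\text{nats}.$$

For the binary symmetric channel we give an explicit formula that stays exact up to full entropy. The construction needs only one-way functions. It makes a constant number of model calls per symbol, however small $H/n$ is. Its failure probability is $\exp(-\Omega(H^2/n))$ plus a negligible term, and this exponent has the optimal order.

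## 1. Introduction

Generative steganography hides messages in text that a censor cannot tell from ordinary model output. Most secure methods make the receiver rerun the model on the sender's prefix. Bai et al. [1] removed this requirement with a decoder that reads only the text and the key. Their theorems cover security, correctness and robustness over a binary symmetric channel (BSC). Two problems remain.

**Cost of reliability.** Their analysis spends $\Omega(\ln(1/P_e))$ symbols on each secret bit to reach error $P_e$. Their robustness theorem covers crossover probabilities up to a threshold that is below $0.15$ and tends to zero with the entropy per symbol. Christ and Gunn [5] obtain a constant rate over every BSC when the entropy is high enough, but do not determine the best rate.

**Scarcity of entropy.** Generated text is often nearly deterministic. When the entropy per symbol $h$ tends to zero, a capacity theorem with an additive error in the rate says nothing. Coding also becomes harder. A block that carries one bit must have length about $h^{-2}$, so it has about $e^{1/h}$ plausible continuations, too many to enumerate.

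This paper addresses both problems.

1. **Sharp payload.** We find the optimal payload within a factor $1\pm\varepsilon$, at every noise level and down to entropy of order $\sqrt n$.
2. **Efficient coding at vanishing entropy rate.** The encoder makes $O(n)$ model calls. The decoder makes none and uses $O(H^2)$ arithmetic operations.
3. **Entropy threshold.** Secure and robust transmission with negligible failure is possible if and only if $H=\omega(\sqrt{n\ln n})$, assuming one-way functions.

## 2. Background and Related Work

### 2.1 Preliminaries

#### 2.1.1 Channel

Logarithms are natural. The alphabet $A$ has fixed size $q\ge2$, $u$ is the uniform distribution, and $\operatorname{avg}$ denotes a uniform average.

A model $M$ is a polynomial-time algorithm that maps a prefix $z$ and the symbols so far to a rational next-symbol distribution $p_i$. Texts have length $n$, where $\lambda\le n\le\operatorname{poly}(\lambda)$ and $\lambda$ is the security parameter. The *empirical entropy* [3] of a text $x$ is

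$$\operatorname{Ent}(x)=\sum_{i=1}^n\iota_i,\qquad \iota_i=-\ln p_i(x_i).$$

Fix a rational $a\in(0,1)$. The substitution channel $W=W_a$ acts independently on each symbol, with

$$W_a(y\mid x)=a\mathbf 1[y=x]+(1-a)/q.$$

For $q=2$ it is the BSC with crossover probability $(1-a)/2$, which [1] applies to binary expansions of tokens.

#### 2.1.2 Steganography

A system consists of $\mathbf{KeyGen}(1^\lambda)$, $\mathbf{Encode}(k,M,z,m)\in A^n$ and $\mathbf{Decode}(k,y)\in\mathcal M\cup\{\emptyset\}$. Its *payload* is $\ln|\mathcal M|$. The parties share a counter that numbers the texts, which corresponds to the synchronized generator in [1].

#### 2.1.3 Security, Correctness and Robustness

**Definition 1 (Security).** A system is *secure* if, for every model, polynomial-size adversaries have negligible advantage in distinguishing the encoder from ordinary sampling. The adversary chooses prefixes and messages adaptively.

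**Definition 2 (Correctness).** The *false-alarm probability* is $\max_y\mathbb P_k\{\mathbf{Decode}(k,y)\ne\emptyset\}$.

**Definition 3 (Robustness).** Let $X=\mathbf{Encode}(k,M,z,m)$, and let $Y$ be the channel output. The *failure probability at entropy $H$* on the model $M$ is the maximum of

$$\mathbb P\{\operatorname{Ent}(X)\ge H\text{ and }\mathbf{Decode}(k,Y)\ne m\}$$

over messages $m$ and prefixes $z$ of a given polynomial length.

#### 2.1.4 Tools

Besides textbook inequalities, we use two published results.

**Fact 1 [18].** For every $\varepsilon>0$ there is $\delta_0>0$ with the following property. At all large lengths there are binary codes of rate at least $1-\varepsilon/2$ that can be encoded, and decoded from a fraction $\delta_0$ of errors, in linear time.

Lengths missing from the family in [18] are reached by joining a bounded number of codewords and padding, which only reduces $\delta_0$.

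**Fact 2 (Reverse hypercontractivity [19]).** For $f\ge0$ on $A^n$, let $T_\alpha f(x)=\mathbb E[f(Y)\mid x]$ under $W_\alpha$. If $t<s<1$ and $\alpha\le(1-s)/(1-t)$, then $\|T_\alpha f\|_t\ge\|f\|_s$, with norms taken under the uniform measure.

### 2.2 Related Work

#### 2.2.1 Theoretical Steganography

Hopper, Langford and von Ahn [2] based provable security on rejection sampling. Wang and Moulin [8] found the capacity of perfectly secure steganography for memoryless covers, using the binning of Gel'fand and Pinsker [7].

For language models, the closest capacity formulas are due to Gilani et al. [9] and Guo et al. [10]. They assume a noiseless channel and next-token distributions drawn independently from a fixed law. Li et al. [11] treat substitution noise for fixed stationary sources. Here the model is arbitrary and its entropy rate may vanish.

#### 2.2.2 Steganography for Generative Models

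A receiver who runs the model can use nearly all the entropy [12]. Without the model, Christ, Gunn and Zamir [3] detect a watermark from entropy of order $\lambda\sqrt n$, and Zamir [4] extends their method to payloads in unmodified text. Mazor, Morgan and Pass [6] construct robust watermarks for low-entropy outputs.

The closest robust stegosystem is that of Christ and Gunn [5, Theorem 7]. It rests on LPN-type assumptions and, unlike the one here, needs no counter.

Several ingredients below are borrowed:

- The sampler is a reweighted Gumbel-max rule, which Aaronson [13] used for watermarking.
- Selection by weight follows the likelihood encoder [14], also used in [10].
- The decoder's test is modeled on the Poisson matching lemma [15].
- The converse follows the functional approach of [16].
- Mixtures of maxima come from extreme-value theory [17].

## 3. Method

### 3.1 Setting and Main Result

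Let $\mathcal G=\{g\in\mathbb R_{\ge0}^A:\operatorname{avg}g=1\}$ and $\operatorname{var}g=\operatorname{avg}(g-1)^2$.

For $0<\theta<1$, draw a random *guide* $g\in\mathcal G$ as follows. Pick one coordinate uniformly. Draw independent variables $E_x$, with law $\operatorname{Gamma}(1-\theta)$ at that coordinate and $\operatorname{Exp}(1)$ elsewhere. Put

$$g_x=E_x^{-\theta}/\operatorname{avg}(E^{-\theta}).$$

At $\theta=1$ use the limiting law, in which $g$ is $q$ times a random coordinate vector.

Write $\varphi(\sigma)=D(\sigma\|u)$. With $\pi$ ranging over distributions on $A$, define

$$\Phi_a(g)=\max_\pi e^{-\varphi(\pi W_a)}\prod_xg_x^{\pi(x)},\qquad \Lambda_a(\theta)=\ln\mathbb E\,\Phi_a(g),$$

$$C(h)=\sup_{0<\theta\le1}\{\theta h-\Lambda_a(\theta)\}.$$

The function $\Phi_a$ is defined for all $g\ge0$ and is homogeneous of degree one. We usually drop the subscript $a$.

**Theorem 1.** Fix $q$, $a$ and $\varepsilon\in(0,1)$. There is a constant $c$ such that the following hold for large $\lambda$ and all $c\sqrt n\le H\le n\ln q$.

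1. If one-way functions exist, there is a secure system with payload at least $(1-\varepsilon)nC(H/n)$. Its false-alarm probability, and its failure probability on every model, are at most $e^{-H^2/(cn)}+\operatorname{negl}(\lambda)$. Encoding takes at most $cn$ model calls. Decoding takes at most $cH^2$ arithmetic operations and pseudorandom draws.

Suppose further that $q=2$ or $H\le n/c$.

2. Every secure system with payload at least $(1+\varepsilon)nC(H/n)$ has failure probability at least $1-\varepsilon$ on some model.
3. Every secure system with at least two messages has failure probability at least $e^{-cH^2/n}$ on some model.

The rate function satisfies

$$C(h)\sim\frac{3q\,a^2}{\pi^2(q-1)(1-a^2)}\,h^2\qquad(h\to0).\tag{1}$$

For $q=2$ it is given at every $h$ by

$$\Lambda(\theta)=\ln\left[\frac{1-a^2}{a^2}\int_0^{a\operatorname{artanh}a}\cosh\frac sa\,\Bigl(2\cosh\frac s\theta\Bigr)^{\theta}ds\right].\tag{2}$$

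Parts 2 and 3 allow computationally unbounded encoders and decoders. Since failure probability cannot increase with $H$, parts 1 and 3 give the threshold $H=\omega(\sqrt{n\ln n})$ for negligible failure.

This section proves (1) and part 1. Section 4 proves parts 2 and 3, and the appendix proves (2). Implied constants depend only on $q$ and $a$ unless a subscript says otherwise.

**Lemma 1.** Put $\alpha_a=(1-a^2)/(2a^2)$.

(a) On $\mathcal G$ we have $1\le\Phi_a\le q$ and $\Phi_a(g)=1+\alpha_a\operatorname{var}g+O(\|g-1\|^3)$. The ratio $(\Phi_a(g)-1)/\operatorname{var}g$ extends to a positive continuous function of $(a,g)$.

(b) $\mathbb E\|g-1\|^j=O(\theta^j)$ for $j=2,3$. As $\theta\to0$, $\mathbb E\operatorname{var}g\sim(1-1/q)\pi^2\theta^2/6$.

(c) $\Lambda(\theta)=\Theta(\theta^2)$ on $(0,1]$, $C(h)=\Theta(h^2)$ on $(0,\ln q]$, and (1) holds.

*Proof.* (a) Clearly $\Phi\le\max g\le q$. Convexity gives $\varphi(\pi W)\le a\varphi(\pi)$. The choice $\pi=g/q$ therefore gives $\ln\Phi(g)\ge(1-a)\varphi(g/q)$, which is positive unless $g=1$.

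For positive $g$, the objective $\sum_x\pi(x)\ln g_x-\varphi(\pi W)$ is strictly concave. Call its maximizer $\pi_g$. We have

$$\varphi(\pi W)=\tfrac12a^2q\|\pi-u\|_2^2+O(\|\pi-u\|^3).$$

By the implicit function theorem, $\pi_g$ is smooth near $g=1$, where it equals $u$. Hence

$$\ln\Phi(g)=\operatorname{avg}\ln g+\frac{\operatorname{var}g}{2a^2}+O(\|g-1\|^3)$$

near $g=1$, locally uniformly in $a$. Substituting $\operatorname{avg}\ln g=-\frac12\operatorname{var}g+O(\|g-1\|^3)$ proves (a).

(b) For $\theta\ge1/2$ the bounds follow from boundedness. In general $g$ is a smooth Lipschitz function of the vector $-\theta\ln E$, and its derivative at zero is the centering map. For $\theta\le1/2$, each moment of $\ln E_x$ is bounded uniformly. As $\theta\to0$, the $E_x$ tend in law to independent exponentials, whose logarithms have variance $\pi^2/6$. This gives both claims.

(c) By (a) and (b), $\Lambda(\theta)\sim\kappa\theta^2$ with $\kappa=\alpha_a(1-1/q)\pi^2/6$. Also $\Lambda$ is positive and continuous on $(0,1]$, so $\Lambda=\Theta(\theta^2)$. Thus $\theta h>\Lambda(\theta)$ forces $\theta=O(h)$. It follows that $C(h)=\Theta(h^2)$ and $C(h)\sim h^2/(4\kappa)$. ∎

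### 3.2 Steganography at the Optimal Payload

#### 3.2.1 Construction

Given a next-symbol distribution $p$ and a guide $g$, define a symbol and a weight by

$$X=\arg\max_x p(x)^\theta g_x,\qquad \omega=p(X)^\theta g_X.$$

The guide determines the symbol, yet the weight has variance only $O(\theta^2)$. A run of $\theta^{-2}$ symbols can therefore be corrected to the exact model distribution with a constant number of rejections.

**Lemma 2.** For $0<\theta<1$ and every $p$ and $x$,

$$\mathbb E[\omega\mathbf 1[X=x]]=p(x),\qquad \omega\le q,\qquad \mathbb E\omega^2=1+O(\theta^2).$$

*Proof.* The law of $E$ has density $\operatorname{avg}(E^{-\theta})/\Gamma(1-\theta)$ with respect to independent exponentials. Put $R=\min_xE_x/p(x)$. Then $X$ is the minimizer and $\omega=R^{-\theta}/\operatorname{avg}(E^{-\theta})$.

For independent exponentials, $R$ is $\operatorname{Exp}(1)$, the minimizer has law $p$, and the two are independent. Since $\mathbb ER^{-\theta}=\Gamma(1-\theta)$ under that law, the identity follows.

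Finally, $q^{-\theta}\min g\le\omega\le\max g$. So $|\omega-1|\le\|g-1\|_\infty+\theta\ln q$, and Lemma 1(b) applies. ∎

Summing the identity over $x$ and rescaling gives

$$\mathbb E\max_xw_xg_x=\|w\|_{1/\theta}\qquad(w\in\mathbb R^A_{\ge0}),\tag{3}$$

where the norm is the usual $\ell_{1/\theta}$ norm. This also holds at $\theta=1$.

The decoder scores a received symbol $y$ against a guide by

$$\xi(g,y)=e^{-\Lambda(\theta)}\,\Phi(g)\,q\,(\pi_gW)(y).$$

**Lemma 3.** For each fixed $y$,

$$\mathbb E\xi(g,y)=1,\qquad \mathbb E\xi(g,y)^2=1+O(\theta^2),\qquad \mathbb E\ln^2\xi(g,y)=O(\theta^2).$$

Moreover, for each $p$ and each positive guide,

$$\sum_yW(y\mid X)\ln\xi(g,y)\ge\ln\omega-\theta\ln p(X)-\Lambda(\theta).\tag{4}$$

*Proof.* By symmetry $\mathbb E\xi(g,y)$ does not depend on $y$, and its average over $y$ is $e^{-\Lambda}\mathbb E\Phi=1$. We have $(1-a)/q\le\xi\le q^2$. Smoothness of $\pi_g$ near $g=1$ gives $|\xi-1|=O(\|g-1\|+\theta^2)$, and the moment bounds follow.

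The first-order condition for $\pi_g$, in the direction of the point mass at $x$, reads

$$\ln g_x-\sum_yW(y\mid x)\ln\bigl(q(\pi_gW)(y)\bigr)\le\ln\Phi(g).$$

Take $x=X$ and use $\ln g_X=\ln\omega-\theta\ln p(X)$. ∎

#### 3.2.2 Encoding and Decoding

**Parameters.** Take $\delta_0$ from Fact 1 and put $\delta=\min(\varepsilon/20,\delta_0/7)$. Next choose a large integer $K$, depending on $q,a,\delta$. The constant $c$ is chosen last.

Put $h=H/n$. Choose $\theta\in(0,1)$ such that

$$V:=\theta H-n\Lambda(\theta)\ge(1-\delta)nC(h),$$

and set

$$N=\lfloor V/K\rfloor,\quad b=\Bigl\lceil\frac n{\delta N}\Bigr\rceil,\quad d=\Bigl\lfloor\frac{(1-2\delta)K}{\ln2}\Bigr\rfloor,\quad B=\lceil2qe^{K^2}\rceil.$$

By Lemma 1, $V=\Theta(H^2/n)$ and $\theta=\Theta(h)$. So $N$ is as large as we wish when $c$ is large, and

$$n\theta^2=O(V),\qquad b\theta^2=O(K/\delta).\tag{5}$$

**Tables.** For each $j\in[N]$ and $v\in\{0,1\}^d$ there is a table $T_{j,v}$ of $KB$ entries. An entry consists of a uniform $U\in[0,1]$ and guides $g^{(1)},\dots,g^{(n)}$, one for each text position. In the *ideal system* all these variables are independent. In the real system they are generated on demand by a pseudorandom function (PRF), applied to the counter and their indices.

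**Rollouts.** To *roll out* an entry, extend the current text by the rule of Section 3.2.1, using the entry's guide at each new position. Over the new positions, track

$$\Omega=\prod_i\omega_i,\qquad \text{gain}=\sum_i(\theta\iota_i-\Lambda(\theta)).$$

Stop as soon as the gain reaches $K$, or $\Omega$ reaches $e^{K^2}$, or $b$ symbols have been added, or the text has length $n$. Since $\omega\le q$, we always have $\Omega\le B$.

**Algorithm 1 (Encoding).**

1. Encode $m$ by Fact 1 into $Nd$ bits, and split them into packets $v_1,\dots,v_N$.
2. For $j=1,\dots,N$, while the text is shorter than $n$, make *attempt $j$*. Roll out the entries of $T_{j,v_j}$ in turn, each from the same current text. Append the first rollout with $UB\le\Omega$. If there is none, append nothing.
3. Complete the text by ordinary sampling.

For $0\le\ell\le n/b$, define the window $I_\ell=(\ell b,(\ell+2)b]\cap[n]$. A table *passes in $I_\ell$* if one of its entries satisfies

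$$\prod_{i\in J}\xi(g^{(i)},y_i)\ge UBe^{(1-\delta)K}\tag{6}$$

for some nonempty interval $J\subseteq I_\ell$. An *alignment* is a sequence of window indices $\ell_1\le\dots\le\ell_N$. It *matches* $j$ if some table $T_{j,v}$ passes in $I_{\ell_j}$.

**Algorithm 2 (Decoding).**

1. Find an alignment that matches as many indices as possible. If it matches fewer than $N/2$, output $\emptyset$.
2. For each matched $j$, take a passing value $v$ as packet $j$. Fill the other packets with zeros.
3. Decode the outer code.

### 3.3 Properties of the Framework

#### 3.3.1 Capacity

The payload is at least

$$(1-\varepsilon/2)Nd\ln2\ge(1-\varepsilon/2)(1-5\delta)nC(h)\ge(1-\varepsilon)nC(h).$$

The encoder makes at most $NKBb+n=O_\varepsilon(n)$ model calls.

Within a window, the largest product over intervals ending at $i$ obeys

$$Z_i=\xi(g^{(i)},y_i)\max(1,Z_{i-1}).\tag{7}$$

One entry can therefore be tested in all windows with $O(n)$ operations. Dynamic programming finds the best alignment in $O(N^2)$ steps. The total is $O_\varepsilon(nN)=O_\varepsilon(H^2)$. Here one evaluation of $\xi$, a convex program of fixed dimension, counts as one operation.

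#### 3.3.2 Security

Let $\mathbb P^*$ be the following process. At each position, draw a guide from its usual law reweighted by $\omega$, and output the corresponding symbol. By Lemma 2, this symbol has law $p_i$ given all earlier guides and symbols.

**Theorem 2.** For every message, the ideal system's output has exactly the model's distribution. The real system is secure.

*Proof.* Condition on the attempts before $j$. The table $T_{j,v_j}$ is independent of them. Along a rollout, $\Omega$ is a mean-one martingale, and it is the likelihood ratio of $\mathbb P^*$ to the unweighted process.

The stopping time is bounded, and an entry is accepted with conditional probability $\Omega/B$. So each entry is accepted with probability exactly $1/B$, and an accepted rollout has the law of $\mathbb P^*$ stopped by the same rule.

The attempts can thus be simulated by cutting one run of $\mathbb P^*$ at stopping times, with independent coins deciding which attempts are empty. Step 3 continues with the same conditional symbol laws. This proves the first claim.

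Now compute with $\operatorname{poly}(n)$ digits. Only two comparisons affect the argument above. The choice of symbol compares $\ln E_x-\ln E_{x'}$ with an independent number, and acceptance does the same with $U$. Both variables have bounded density, so some comparison changes with probability at most $2^{-n}$.

A rounded stopping rule is still a stopping rule. The bound $\Omega\le B$ and the estimates below allow additive error $1/2$ in the gain, in $\ln\Omega$ and in the logarithm of (6). In particular, the public parameter $\Lambda(\theta)$ is needed only to inverse-polynomial accuracy.

The encoder runs in polynomial time, and different counters give different PRF inputs. Replacing the random digits by PRF values therefore changes any adversary's advantage negligibly. ∎

False alarms and failures can be recognized by polynomial-size circuits. It therefore suffices to bound them in the ideal system.

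#### 3.3.3 Correctness

A union bound over the intervals in (6) would cost about $\ln b$ nats per packet, which is unbounded as $h\to0$. A maximal inequality avoids this cost.

**Lemma 4.** Fix $y$ and a set $\mathcal S$ of tables. Except with probability $e^{-N}$ over these tables, every alignment has fewer than $\delta N$ indices matched by tables in $\mathcal S$.

*Proof.* Fix an entry and a window, and let $Z^*$ be the largest interval product. The factors $\xi_i=\xi(g^{(i)},y_i)$ are independent with mean one. By (7), $Z_i$ is a nonnegative submartingale. Its last value is the maximum of the martingale obtained by multiplying the factors in reverse order.

Apply Doob's inequality twice, with exponent $s=1+1/K$. Writing $\Xi$ for the product over the whole window, we get

$$\mathbb EZ^*\le(K+1)^2\|\Xi\|_s.$$

Jensen's inequality under the law weighted by $\Xi$, Lemma 3 and (5) give

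$$\mathbb E\,\Xi^s\le(\mathbb E\,\Xi^2)^{1/K}\le e^{O(b\theta^2/K)}=O_\delta(1).$$

Since $U$ is independent of $Z^*$, the entry satisfies (6) with probability at most $O_\delta(K^2)/(Be^{(1-\delta)K})$.

An index $j$ has $2^dKB$ entries. It is therefore matched in a given window with probability at most $\eta=O_\delta(K^3e^{-\delta K})$. Different indices use independent tables. There are at most $N$ windows, hence at most $4^N$ alignments. The probability in the lemma is at most $4^N2^N\eta^{\delta N}$, which is at most $e^{-N}$ for large $K$. ∎

**Theorem 3.** The ideal false-alarm probability is at most $e^{-N}$.

*Proof.* Apply Lemma 4 to all tables, and note that $\delta<1/2$. ∎

#### 3.3.4 Robustness against Substitution

**Theorem 4.** The ideal failure probability at entropy $H$ is at most $2e^{-N}+e^{-\delta V/4}$.

*Proof.* **Step 1: almost all attempts take place.** Put $L=\delta K/\theta$ and $S=\sum_i\iota_i\mathbf 1[\iota_i>L]$. By Theorem 2 the text follows the model. Given the past, each factor of $e^{S/2}$ has mean at most $1+qe^{-L/2}\le1+8q/L^2$. By (5), for large $K$,

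$$\mathbb Ee^{S/2}\le\exp\bigl(8qn\theta^2/(\delta K)^2\bigr)\le e^{\delta V/4}.$$

So $S\le\delta V$ except with probability $e^{-\delta V/4}$.

Assume this and $\operatorname{Ent}(X)\ge H$. If fewer than $N$ attempts take place, they cover the text, and their gains sum to at least $V$. Each gain is at most $K+1+\theta\iota_{\rm last}$, where $\iota_{\rm last}$ belongs to the attempt's last symbol. Thus $t$ attempts have total gain at most $t(1+2\delta)K+S$. At least $(1-3\delta)N$ attempts therefore take place.

**Step 2: few attempts are bad.** The *deviation* of an appended rollout is the sum, over its positions, of

$$\ln\xi(g^{(i)},Y_i)-\sum_yW(y\mid X_i)\ln\xi(g^{(i)},y).$$

Call an attempt *bad* if it is empty, if its weight reaches $e^{K^2}$, or if its deviation is below $-\delta K/2$. Condition on all earlier attempts and their channel outputs.

- The attempt is empty with probability $(1-1/B)^{KB}\le e^{-K}$.
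- Under $\mathbb P^*$, each weight has conditional mean $\mathbb E\omega^2=1+O(\theta^2)$. Optional stopping and (5) give $\mathbb E^*\Omega\le e^{O(K/\delta)}$. The cap is reached with probability at most $e^{O(K/\delta)-K^2}$.
- The deviation is a stopped martingale. Since $\omega\le q$, Lemma 3 bounds its variance by $O(b\theta^2)=O(K/\delta)$. It falls below $-\delta K/2$ with probability $O(1/(\delta^3K))$.

The sum $\eta'$ of these bounds tends to zero as $K$ grows. For large $K$, the probability of $\delta N$ or more bad attempts is at most $2^N(\eta')^{\delta N}\le e^{-N}$.

**Step 3: some alignment has many matches.** At most $n/b\le\delta N$ attempts reach length $b$. At most one reaches the end of the text, and $1\le\delta N$. So at least $(1-6\delta)N$ attempts are not bad and reach gain $K$. For each of these, summing (4) over its interval $J$ gives

$$\sum_{i\in J}\ln\xi(g^{(i)},Y_i)\ge\ln\Omega+K-\delta K/2\ge\ln(UB)+(1-\delta/2)K.$$

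Hence (6) holds. An attempt that starts after $s$ symbols lies in $I_{\lfloor s/b\rfloor}$, and these window indices are nondecreasing. Some alignment therefore matches at least $(1-6\delta)N$ indices, and so does the decoder's.

**Step 4: few matches are wrong.** The encoder never reads a table $T_{j,v}$ with $v\ne v_j$, so these tables are independent of $Y$. By Lemma 4, except with probability $e^{-N}$, they match fewer than $\delta N$ indices of the decoder's alignment. At most a fraction $7\delta\le\delta_0$ of the packets are then wrong, and the outer code recovers $m$. ∎

Both $N$ and $V$ are $\Theta_\varepsilon(H^2/n)$, so part 1 of Theorem 1 follows.

## 4. Optimality

The hard model reads a list of distributions from its prefix and samples from them independently. The censor only checks the empirical entropy of the text.

### 4.1 A Hard Model

The following lemma is proved in the appendix.

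**Lemma 5.** For every $a$ and $\delta\in(0,1/8]$, there are $\theta_0>0$ and a permutation-symmetric finite measure $\rho$ on $\mathbb R_{\ge0}^A$ such that $\Psi(g)=\int\max_xw_xg_x\,d\rho(w)$ satisfies

$$\Psi\le\Phi_a,\qquad \ln\mathbb E\Psi(g)\ge(1-2\delta)\Lambda_a(\theta)\quad(0<\theta\le\theta_0).$$

Apart from atoms at coordinate vectors, $\rho$ lives on vectors with two nonzero coordinates $(e^s,e^{-s})$. There it has a nonzero, bounded, compactly supported density in $s$. For $q=2$ one can take $\theta_0=1$.

**Lemma 6.** For every $\delta\in(0,1/8]$ there are $r\in(0,1)$ and $h_0>0$, with $h_0=\ln2$ when $q=2$, such that the following holds. For each $h'\in(0,h_0]$ there are $\theta\in(0,1]$ and a random distribution $p$ on $A$, of mean Shannon entropy $h'$, satisfying

$$\mathbb E\max_x\,p(x)^\theta\Bigl(\sum_yW(y\mid x)f(y)^r\Bigr)^{1/r}\le e^{-(1-3\delta)\Lambda(\theta)}\operatorname{avg}f\tag{8}$$

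for all $f\ge0$. Moreover $\theta=\Omega_\delta(h')$, and the nonzero values of $p$ are at least $e^{-O_\delta(1/\theta)}$.

*Proof.* By Lemma 1(a), there is $a'\in(a,1)$ with $\Phi_{a'}-1\ge(1-\delta)(\Phi_a-1)$ on $\mathcal G$. Concavity of the logarithm gives $\Lambda_{a'}\ge(1-\delta)\Lambda_a$. Write $W'=W_{a'}$.

We first choose $r$ so that, for all distributions $\pi$ and $\sigma$,

$$\varphi(\sigma)\le\varphi(\pi W')+D(\sigma\|\pi W)/r.\tag{9}$$

Put $t=a/a'$ and $\Delta=\sigma-\pi W$. Then

$$\sigma=t\,\pi W'+(1-t)\bigl(u+\Delta/(1-t)\bigr).$$

If the last bracket is a distribution, convexity and the $\chi^2$ bound on divergence give $\varphi(\sigma)\le\varphi(\pi W')+q\|\Delta\|_2^2/(1-t)$. Otherwise $\|\Delta\|_\infty>(1-t)/q$, while $\varphi(\sigma)\le\ln q$. In both cases Pinsker's inequality gives (9) for small $r$.

For positive $f$, put $\hat f_x=(\sum_yW(y\mid x)f(y)^r)^{1/r}$. We claim that

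$$\Phi_{a'}(\hat f)\le\operatorname{avg}f.\tag{10}$$

Let $Q_x$ be the distribution proportional to $W(\cdot\mid x)f^r$. Then $\ln\hat f_x=\mathbb E_{Q_x}\ln f-D(Q_x\|W(\cdot\mid x))/r$. Given $\pi$, put $\sigma=\sum_x\pi(x)Q_x$. Convexity of divergence, Gibbs' inequality and (9) give

$$\sum_x\pi(x)\ln\hat f_x\le\ln\operatorname{avg}f+\varphi(\sigma)-\frac{D(\sigma\|\pi W)}r\le\ln\operatorname{avg}f+\varphi(\pi W').$$

This proves (10), which extends to $f\ge0$ by continuity.

Take $\rho$ from Lemma 5 for $a'$, and let $\theta\le\theta_0$. By (3),

$$R_\theta:=\int\|w\|_{1/\theta}\,d\rho=\mathbb E\Psi(g)\ge e^{(1-3\delta)\Lambda(\theta)}.$$

Draw $w$ with law $\|w\|_{1/\theta}\,d\rho/R_\theta$, and set $p(x)=(w_x/\|w\|_{1/\theta})^{1/\theta}$. The left side of (8) equals $\Psi(\hat f)/R_\theta$, so (10) gives (8). The lower bound on nonzero values of $p$ holds because $s$ is bounded.

The mean entropy of $p$ is positive and continuous in $\theta$. It is $O_\delta(\theta)$, because the entropy at $(e^s,e^{-s})$ is an integrable function of $s/\theta$. It therefore takes every positive value up to its value at $\theta_0$.

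For $q=2$, larger values are reached by taking $\theta=1$ and replacing $p$ by $u$ with a suitable probability. This preserves (8), because symmetry gives $\Psi(\hat f)\ge\hat f_x\int w_x\,d\rho=\hat f_xR_1/2$ for each $x$. ∎

Let the prefix list independent copies $p_1,\dots,p_n$ of $p$. We use only $h'\ge n^{-1/2}$. The probabilities can then be rounded to rationals of polynomial length, with the same supports and relative error at most $2^{-n}$. Since $\Lambda(\theta)=\Omega_\delta(1/n)$, inequality (8) survives the rounding with exponent

$$\tilde\Lambda=(1-4\delta)\Lambda(\theta).$$

**Lemma 7.** Let $X$ be any randomized function of this prefix, and let $Y$ be its channel output. For every $F\subseteq A^n$ and every $H'$,

$$\mathbb P\{Y\in F,\ \operatorname{Ent}(X)\le H'\}\le\bigl(e^{\theta H'-n\tilde\Lambda}\operatorname{vol}F\bigr)^r,$$

where $\operatorname{vol}F=|F|/q^n$.

*Proof.* Put $f_n=\mathbf 1_F$, and define backwards

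$$f_{i-1}(y_{<i})=\max_x\,p_i(x)^\theta\Bigl(\sum_yW(y\mid x)f_i(y_{<i},y)^r\Bigr)^{1/r}.$$

The function $f_i$ depends only on $p_{i+1},\dots,p_n$, so it is independent of $p_i$. By (8), $\mathbb E\operatorname{avg}f_{i-1}\le e^{-\tilde\Lambda}\,\mathbb E\operatorname{avg}f_i$. Hence $\mathbb Ef_0\le e^{-n\tilde\Lambda}\operatorname{vol}F$.

For any text $x$, choosing $x_i$ in the $i$-th maximum gives

$$f_0\ge e^{-\theta\operatorname{Ent}(x)}\,\mathbb P\{Y\in F\mid x\}^{1/r}.$$

The probability in the lemma is thus at most $\mathbb E(e^{\theta H'}f_0)^r$. Jensen's inequality finishes the proof. ∎

Now take $h'=\min((1+\delta)h,\ln q)$ and $H'=(1+2\delta)H$. The hypothesis of parts 2 and 3 ensures $h'\le h_0$.

For covertext, $\operatorname{Ent}$ is a sum of $n$ independent terms of bounded variance, with total mean $nh'+o(1)$. If $h'<\ln q$, Chebyshev's inequality places it in $[H,H']$ except with probability $O(n/(\delta H)^2)$. If $h'=\ln q$, the model is uniform and $\operatorname{Ent}$ always lies in this interval.

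A censor who knows the prefix can test this event. So the stegotext of a secure system, with a uniform message, satisfies

$$\mathbb P\{\operatorname{Ent}(X)\notin[H,H']\}\le O(1/(\delta c)^2)+\operatorname{negl}(\lambda).\tag{11}$$

### 4.2 On the Payload

*Proof of Theorem 1, part 2.* Include the decoder's coins in the key. For each key, the regions $F_m=\{y:\mathbf{Decode}(k,y)=m\}$ are disjoint. Apply Lemma 7 for each key and message, and average using concavity:

$$\mathbb P\{\text{correct},\ \operatorname{Ent}(X)\le H'\}\le\bigl(e^{\theta H'-n\tilde\Lambda}/|\mathcal M|\bigr)^r.$$

If $\theta H'-n\tilde\Lambda>0$, then $\theta=O(h)$ by Lemma 1(c). In every case, therefore,

$$\theta H'-n\tilde\Lambda\le n\bigl(C(h)+O(\delta h^2)\bigr)\le(1+\varepsilon/2)nC(h),$$

provided $\delta$ is small in terms of $q,a,\varepsilon$. The probability above is then at most $e^{-r\varepsilon nC(h)/2}$.

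For large $c$, this bound and (11) are both at most $\varepsilon/2$. The failure probability averaged over prefixes and messages is at least $1-\varepsilon$, and so is its maximum. ∎

### 4.3 On the Failure Probability

*Proof of Theorem 1, part 3.* The channel $W_a$ is the composition of two copies of $W_{\sqrt a}$. Let $Y'$ be the intermediate text. Use the hard model for $W_{\sqrt a}$ with $\delta=1/8$; Section 4.1 does not need the channel parameter to be rational. By Lemma 1(c), $\theta H'-n\tilde\Lambda=O(H^2/n)$.

For each key, at most one decoding region has volume above $1/2$. So a uniform message has $\operatorname{vol}F_m\le1/2$ with probability at least $1/2$.

Fix such a key and message. Let $f$ be the indicator of the complement of $F_m$, and put $s=(1-\sqrt a)/(1+\sqrt a)$. Fact 2 with $t=-s$ gives

$$\operatorname{avg}\,(T_{\sqrt a}f)^{-s}\le2.$$

Hence the set $F=\{y':T_{\sqrt a}f(y')\le\eta\}$ has volume at most $2\eta^s$.

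Take $\eta=e^{-c_1H^2/n}$ with $c_1$ large. Lemma 7 gives $\mathbb P\{Y'\in F,\ \operatorname{Ent}(X)\le H'\}\le1/8$. For large $c$, the bound (11) is also at most $1/8$.

So with probability at least $1/4$, the region $F_m$ has volume at most $1/2$, $\operatorname{Ent}(X)\ge H$, and $Y'\notin F$. The second channel then causes a decoding error with probability greater than $\eta$. The failure probability is at least $\eta/4\ge e^{-cH^2/n}$. ∎

## 5. Conclusion

Under random substitutions, the payload that a model-free decoder can be guaranteed is quadratic in the entropy, with the constant in (1). A constant number of model calls per symbol suffices to approach it. For the BSC studied in [1], formula (2) gives the optimum at every crossover probability below $1/2$ and up to full entropy.

The guarantee is a worst case over models, and particular models may allow more. The construction uses a shared counter, and its constants are too large for direct use. For $q>2$, the rate $C(h)$ is achievable at every entropy, but we have proved it optimal only as $h\to0$.

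## Appendix: Computing the Rate Function

We prove Lemma 5 and formula (2).

**Binary alphabet.** Put $t_0=a\operatorname{artanh}a$ and $G(t)=\Phi_a(e^t,e^{-t})$. Identify $A$ with $\{\pm1\}$. The maximizing $\pi$ has mean $\tanh(t/a)/a$, clipped to $[-1,1]$. This gives

$$G(t)=\begin{cases}\cosh(t/a),&|t|\le t_0,\\ e^{|t|-t_0}\cosh(t_0/a),&|t|>t_0.\end{cases}$$

The function $G$ is even and continuously differentiable. Away from $\pm t_0$ it satisfies $G''-G=2\varrho$, where

$$\varrho(s)=\frac{1-a^2}{2a^2}\cosh(s/a)\,\mathbf 1[|s|\le t_0].$$

So $e^s(G'(s)-G(s))$ has derivative $2e^s\varrho(s)$ and vanishes for $s\ge t_0$. Integrating gives

$$\int_{-t}^\infty e^{t+s}\varrho(s)\,ds=\frac{G(t)+G'(t)}2.$$

Adding the same identity at $-t$ yields $G(t)=\int e^{|t+s|}\varrho(s)\,ds$.

Let $\rho$ have density $\varrho$ on the vectors $(e^s,e^{-s})$. By homogeneity and continuity, $\Psi=\Phi_a$. This proves Lemma 5 for $q=2$. By (3),

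$$e^{\Lambda(\theta)}=\int\bigl(2\cosh(s/\theta)\bigr)^\theta\varrho(s)\,ds,$$

which is (2).

**General alphabet.** Put $\gamma=4(1-\delta)\alpha_a/q^2$. For small $s_0>0$, define

$$\Psi(g)=\operatorname{avg}g+\gamma\sum_{x\ne x'}\int_0^{s_0}\bigl(e^{-s}g_{x'}-e^sg_x\bigr)^+ds,$$

where the sum is over ordered pairs.

Each integrand equals $\max(e^sg_x,e^{-s}g_{x'})-e^sg_x$. If $\gamma(q-1)(e^{s_0}-1)\le1/q$, the subtracted terms are absorbed by $\operatorname{avg}g$. So $\Psi$ comes from a measure of the required form.

Integrating to infinity instead of $s_0$ shows that, on $\mathcal G$,

$$\Psi(g)-1\le\gamma\sum_{\{x,x'\}}\bigl(\sqrt{g_x}-\sqrt{g_{x'}}\bigr)^2=(1-\delta)\alpha_a\operatorname{var}g+O(\|g-1\|^3).\tag{12}$$

By Lemma 1(a), $\Psi\le\Phi_a$ on a neighborhood of $g=1$ that does not depend on $s_0$. Outside it, $\Phi_a-1$ is bounded below by a positive constant, while $\Psi-1=O(s_0)$. For small $s_0$ we thus have $\Psi\le\Phi_a$ on $\mathcal G$, and everywhere by homogeneity.

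Fix such an $s_0$. The inequality in (12) is an equality for $g$ close enough to $1$. Hence $\Psi(g)-1=(1-\delta)\alpha_a\operatorname{var}g+O_\delta(\|g-1\|^3)$ on all of $\mathcal G$. Lemma 1 now gives $\ln\mathbb E\Psi(g)\sim(1-\delta)\Lambda_a(\theta)$ as $\theta\to0$, which proves Lemma 5. ∎
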